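\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[On the convergence of the block Eberlein method]{On the convergence of the block Eberlein method under generalized serial strategies: a short proof}
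\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Eberlein method is a norm-reducing Jacobi-type eigenvalue algorithm for arbitrary complex matrices. We give a short, self-contained proof of the convergence theorem of Begovi\'c Kova\v{c} and Perkovi\'c, which assumes a generalized serial pivot strategy and unitary factors with uniformly bounded cosines. A compactness argument replaces the theory of Jacobi operators. The departure from normality tends to zero, and the Hermitian parts converge to a diagonal matrix up to reordering inside the blocks. The reordering cannot be omitted in general, but it is not needed for Jacobi steps with angles at most $\pi/4$ or for order-preserving steps.
\end{abstract}

\maketitle

\section{Introduction}

Eberlein's method~\cite{Eberlein62} extends the Jacobi eigenvalue algorithm from Hermitian to arbitrary complex matrices. Starting from $A^{(0)}=A\in\C^{n\times n}$, it generates the matrices
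$$A^{(k+1)}=T_k^{-1}A^{(k)}T_k, \quad T_k=R_kS_k, \quad k\geq0.$$
The unitary factor $R_k$ performs a Jacobi step on the Hermitian part $B^{(k)}$ of $A^{(k)}$, and the factor $S_k$ lowers the Frobenius norm.

Convergence theorems for element-wise versions of the method were obtained, under various pivot strategies, in~\cite{Veselic76,Hari82,PupHari98,BePe24}. Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BePe25} introduced a block version, whose unitary factors have uniformly bounded cosines (UBC). Their main result, \cite[Theorem~4.4]{BePe25}, makes four assertions for the generalized serial pivot strategies. The off-diagonal part of $B^{(k)}$ tends to zero, and so does the departure of $A^{(k)}$ from normality. The diagonal of $B^{(k)}$ converges to the real parts of the eigenvalues of $A$. Finally, the entries of $A^{(k)}$ that couple different real parts tend to zero.

The proof in~\cite{BePe25}, the only one that we know of, rests on a convergence theorem for perturbed Jacobi processes. That theorem comes from contraction estimates for products of block Jacobi operators~\cite{Hari15,BeHa17,BeHa24}. The proof also uses an inequality from~\cite{Eberlein62}, two inequalities from~\cite{Hari82}, and an argument from~\cite{PupHari98} for the convergence of the diagonal.

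In this paper, we give a proof that assumes none of these results. The main point is that no contraction estimate is needed. By compactness, it is enough to consider finitely many unperturbed steps in which every pivot submatrix is already diagonal. Following the zero blocks through these steps shows that the whole matrix is diagonal. The norm-reducing factors are handled by one scalar identity, and the diagonal by another passage to the limit.

One part of the statement in~\cite{BePe25} needs a qualification. The algorithm there does not fix the order in which the eigenvalues of a pivot submatrix are placed inside a block. If that order is arbitrary, then $B^{(k)}$ need not converge, even for diagonal $A$. For every UBC choice, we prove the first two assertions as they stand, and the last two up to reordering inside the blocks. We then determine exactly when the reordering can be omitted. This includes the Jacobi steps with angles at most $\pi/4$, and it can always be arranged without affecting the UBC property.

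We keep the plan of~\cite{BePe24,BePe25}, which builds on~\cite{Hari82,PupHari98}: one theorem on perturbed processes is applied to two Hermitian sequences, and these are linked by a commutator identity. Our compactness argument is a form of LaSalle's invariance principle~\cite{LaSalle76}. Induction over the columns and the use of equivalent orderings are familiar from the quantitative theory~\cite{HeZi68,ShSc89,BeHa17}. The limit point argument for the diagonal is the one used for the classical Jacobi method in~\cite{Ciarlet89}. For the role of the angles and of the inner eigensolver in the symmetric case, compare~\cite{Masc95,BeHa17}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:method} recalls the algorithm. The proof is given in Section~\ref{sec:convergence}. Section~\ref{sec:examples} contains two examples that show the limits of the statement, and Section~\ref{sec:conclusion} concludes the paper.

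\section{Preliminaries}\label{sec:prelim}

Fix a partition $\pi=(n_1,\ldots,n_m)$ of $n$, with $m\geq2$. A boldface letter stands for an $n\times n$ matrix $\bH=(H_{ij})$ divided into blocks $H_{ij}$ of size $n_i\times n_j$. We write $\|\cdot\|$ for the Frobenius norm and $\imath$ for the imaginary unit, and we set
$$\off(X)=\|X-\diag(X)\|, \qquad C(X)=XX^*-X^*X.$$
The matrix $C(X)$ is Hermitian, and it vanishes exactly when $X$ is normal.

A \emph{pivot pair} $(p,q)$ consists of two different block indices, and we identify it with $(q,p)$. The corresponding \emph{pivot submatrix} of $\bH$ and its off-norm are
$$\widehat{\bH}_{pq}=\begin{bmatrix} H_{pp} & H_{pq}\\ H_{qp} & H_{qq}\end{bmatrix}, \qquad \off_{pq}(\bH)=\off\big(\widehat{\bH}_{pq}\big).$$
An \emph{elementary block matrix} with pivot pair $(p,q)$ agrees with the identity outside its pivot submatrix. If $\bU$ is such a matrix and is unitary, then
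\begin{equation}\label{eq:off}
\off^2(\bU^*\bH\bU)=\off^2(\bH)-\off_{pq}^2(\bH)+\off_{pq}^2(\bU^*\bH\bU).
\end{equation}
Indeed, the similarity preserves the norm of $\bH$, the norm of its pivot submatrix, and the diagonal entries outside that submatrix.

\section{Block Eberlein diagonalization algorithm}\label{sec:method}

Let $\bA^{(0)}=\bA\in\C^{n\times n}$. Step $k$ of the method from~\cite{BePe25} selects a pivot pair $(p,q)=(p(k),q(k))$ and computes
\begin{equation}\label{eq:process}
\widetilde{\bA}^{(k)}=\bR_k^*\bA^{(k)}\bR_k, \qquad \bA^{(k+1)}=\bS_k^{-1}\widetilde{\bA}^{(k)}\bS_k,
\end{equation}
where $\bR_k$ and $\bS_k$ are elementary block matrices with this pivot pair. The Hermitian parts of $\bA^{(k)}=(a_{ij}^{(k)})$ and $\widetilde{\bA}^{(k)}$ are
$$\bB^{(k)}=(b_{ij}^{(k)})=\tfrac12\big(\bA^{(k)}+(\bA^{(k)})^*\big), \qquad \widetilde{\bB}^{(k)}=\bR_k^*\bB^{(k)}\bR_k.$$

\subsection{Unitary block transformations}\label{sec:Rk}

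The matrix $\bR_k$ is unitary and satisfies
\begin{equation}\label{eq:R}
\off_{pq}\big(\widetilde{\bB}^{(k)}\big)=0.
\end{equation}
As in~\cite{BePe25}, the $\bR_k$ are assumed to be \emph{UBC transformations}: the singular values of all their diagonal blocks are at least some $\gamma>0$ that does not depend on $k$. A suitable permutation of the pivot columns always achieves this~\cite{Drmac09}. We only use the consequence that every limit point of $(\bR_k)$ has nonsingular diagonal blocks.

These requirements do not determine the order of the new diagonal entries inside a block. The last part of Theorem~\ref{tm:main}, and only that part, refers to the following two types of steps.
\begin{itemize}
\item[(J)] \emph{Jacobi step.} The pivot submatrix of $\bR_k$ is obtained by the complex Jacobi method applied to $\widehat{\bB}_{pq}^{(k)}$, with the usual angles $|\varphi|\leq\pi/4$ and no further permutation. Thus, it is the product of the rotations, or a limit point of their partial products.
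\item[(O)] \emph{Order-preserving step.} In each block, one and the same permutation puts the diagonal entries of $\bB^{(k)}$ and those of $\widetilde{\bB}^{(k)}$ in nondecreasing order.
\end{itemize}
Any step can be made order-preserving by permuting the columns of $\bR_k$ inside the two pivot blocks. This affects neither~\eqref{eq:R} nor $\gamma$. If all blocks are $1\times1$, then every step is of type (O).

\subsection{Norm-reducing block transformations}\label{sec:Sk}

We first recall Eberlein's transformation for a matrix $X=(x_{ij})$ and indices $r<s$. Let $c$ be the $(r,s)$ entry of $C(X)$. Choose a real $\beta$ with $\re(e^{-\imath\beta}c)=0$, that is, $\tan\beta=-\re c/\im c$, and set
\begin{align*}
d&=x_{rr}-x_{ss}, & v&=\sum_{i\neq r,s}\big(|x_{ir}|^2+|x_{ri}|^2+|x_{is}|^2+|x_{si}|^2\big),\\
t&=e^{-\imath\beta}x_{rs}+e^{\imath\beta}x_{sr}, & \xi&=2\sum_{i\neq r,s}\big(x_{ri}\bar{x}_{si}-\bar{x}_{ir}x_{is}\big).
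\end{align*}
Define $\psi$ by $\tanh\psi=g/G$, where
\begin{equation}\label{eq:gG}
g=\im(t\bar d)-\tfrac12\im(e^{-\imath\beta}\xi), \qquad G=v+2\big(|t|^2+|d|^2\big),
\end{equation}
and take $\psi=0$ if $G=0$. The transformation is $X\mapsto S^{-1}XS$, where $S$ agrees with the identity except for the submatrix
\begin{equation}\label{eq:S}
\begin{bmatrix}\cosh\psi & -\imath e^{\imath\beta}\sinh\psi\\ \imath e^{-\imath\beta}\sinh\psi & \cosh\psi\end{bmatrix}
\end{equation}
in rows and columns $r,s$. (The formula for $t$ is that of~\cite[Section~2.1]{BePe24}. In~\cite{BePe25}, the subscript $sr$ in it is misprinted as $rs$.)

In step $k$, these transformations are applied successively,
\begin{equation}\label{eq:inner}
\widetilde{\bA}^{(k)}=X_0\mapsto X_1\mapsto\cdots\mapsto X_{L_k}=\bA^{(k+1)},
\end{equation}
and $\bS_k$ is the product of their matrices. The index pair $(r_l,s_l)$ used on $X_l$ runs, in any order, through all positions above the diagonal of the pivot submatrix. In~\cite{BePe25} each position is used once. We also allow repetitions, provided that $L_k\leq L$ for a fixed $L$.

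\subsection{Pivot orderings}

A \emph{cyclic ordering} $\calo$ lists each of the $m(m-1)/2$ pivot pairs once, and the associated strategy repeats this list indefinitely. We write $\calo^\nu$ for $\nu$ consecutive copies of $\calo$.

The class $\calB_c^{(m)}$ consists of the orderings that go through the columns $j=2,\ldots,m$ in turn, taking the pairs $(1,j),\ldots,(j-1,j)$ of column $j$ in any order. The relabeling $i\mapsto m+1-i$ turns it into the row-wise class $\calB_r^{(m)}$. These two classes and their reverses form $\calB_{sp}^{(m)}$. The class $\calB_{sg}^{(m)}$ of \emph{generalized serial orderings}~\cite{BeHa17,BePe25} is obtained from $\calB_{sp}^{(m)}$ by weak equivalence and permutation equivalence. This means that each of its members arises from a member of $\calB_c^{(m)}$ by finitely many of the following operations:
\begin{itemize}
\item[(a)] reversing the list;
\item[(b)] relabeling the block indices by a permutation of $\{1,\ldots,m\}$;
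\item[(c)] exchanging two adjacent pairs that have no common index;
\item[(d)] shifting, that is, replacing a concatenation $\calo_1\calo_2$ by $\calo_2\calo_1$.
\end{itemize}

\section{Convergence of the block Eberlein method}\label{sec:convergence}

We begin with the finite processes that will appear as limits. An \emph{idle run} along a list of $N$ pivot pairs is a sequence of Hermitian matrices $\bH_0,\ldots,\bH_N$ such that, for $0\leq l<N$ and the corresponding pair $(p,q)$ of the list,
\begin{itemize}
\item $\bH_{l+1}=\bU_l^*\bH_l\bU_l$, where $\bU_l$ is a unitary elementary block matrix with pivot pair $(p,q)$ and nonsingular diagonal blocks;
\item $\off_{pq}(\bH_l)=\off_{pq}(\bH_{l+1})=0$.
\end{itemize}
By~\eqref{eq:off}, the off-norm is constant along an idle run. Hence, if one of its matrices is diagonal, then all of them are. We call a list \emph{rigid} if, for every partition with $m$ blocks, every idle run along it consists of diagonal matrices.

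\begin{Proposition}\label{prop:rigid}
If $\calo\in\calB_{sg}^{(m)}$, then $\calo^\nu$ is rigid for some $\nu\geq1$.
\end{Proposition}

\begin{proof}
We first show, by induction on $m$, that every $\calo\in\calB_c^{(m)}$ is rigid. For $m=2$, the pivot submatrix is the whole matrix. For $m>2$, take an idle run along $\calo$, and let $\bH$ be its matrix just before the steps of column $m$. Up to that point, the submatrices formed by the first $m-1$ block rows and columns make an idle run along an ordering from $\calB_c^{(m-1)}$. Thus, this submatrix of $\bH$ is diagonal. So is $H_{mm}$, which lies in the next pivot submatrix.

Now fix $i<m$ and follow the block in position $(i,m)$. A step $(j,m)$ that precedes the step $(i,m)$ changes its current value $Z$ to
$$H_{ij}U_{jm}+ZU_{mm}=ZU_{mm}.$$
Here the block in position $(i,j)$ still equals $H_{ij}=0$, because no earlier step of column $m$ involves $i$ or $j$. Therefore, until its own turn, the block $(i,m)$ is only multiplied by nonsingular matrices. It is zero when its turn comes, so $H_{im}=0$. Hence, $\bH$ is diagonal.

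It remains to check that the operations (a)--(d) preserve the property of having a rigid power.
\begin{itemize}
\item[(a)] An idle run read backwards, with $\bU_l^*$ in place of $\bU_l$, is an idle run.
\item[(b)] Permuting the block rows and columns turns an idle run into an idle run for the permuted partition.
\item[(c)] Let $\bH$, $\bU^*\bH\bU$, $\bV^*\bU^*\bH\bU\bV$ be consecutive terms of an idle run, where $\bU$ and $\bV$ have disjoint pivot pairs. Then $\bU$ and $\bV$ commute, and neither similarity changes the pivot submatrix belonging to the other. Replacing the middle term by $\bV^*\bH\bV$ gives an idle run with the two pairs exchanged and with the same first matrix. We do this in each copy of $\calo$.
\item[(d)] The list $(\calo_2\calo_1)^{\nu+1}$ contains $(\calo_1\calo_2)^\nu$ as a consecutive part, so it is rigid whenever the latter is. \qedhere
\end{itemize}
\end{proof}

Compactness now gives the result that we need on perturbed Jacobi processes (cf.~\cite[Theorem~4.1]{BePe25}).

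\begin{Theorem}\label{tm:Jacobi}
Let $\bU_k$, $k\geq0$, be unitary elementary UBC transformations whose pivot pairs follow an ordering $\calo\in\calB_{sg}^{(m)}$. If a bounded sequence of Hermitian matrices $\bH^{(k)}$ satisfies
\begin{equation}\label{eq:hyp}
\bH^{(k+1)}-\bU_k^*\bH^{(k)}\bU_k\to0 \quad\text{and}\quad \off_{p(k)q(k)}\big(\bU_k^*\bH^{(k)}\bU_k\big)\to0,
\end{equation}
then $\off(\bH^{(k)})\to0$.
\end{Theorem}

\begin{proof}
Set $\omega_k=\off^2(\bH^{(k)})$ and $\delta_k=\off^2_{p(k)q(k)}(\bH^{(k)})$. By~\eqref{eq:off}, \eqref{eq:hyp}, and boundedness,
\begin{equation}\label{eq:omega}
\omega_{k+1}=\omega_k-\delta_k+o(1).
\end{equation}
Let $\calo^\nu$ be rigid, let $N$ be its length, and put $\omega=\limsup_{j\to\infty}\omega_{jN}$. Let $k$ run through a sequence of multiples of $N$ along which $\omega_{k+N}\to\omega$. Then
$$0\leq\delta_k+\cdots+\delta_{k+N-1}=\omega_k-\omega_{k+N}+o(1).$$
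The upper limit of the right-hand side is at most $\omega-\omega=0$, so $\delta_{k+l}\to0$ for $0\leq l<N$.

Pass to a subsequence along which all the matrices $\bH^{(k+l)}$ and $\bU_{k+l}$, $0\leq l\leq N$, converge. By~\eqref{eq:hyp}, the UBC property, and $\delta_{k+l}\to0$, the limits form an idle run along $\calo^\nu$. Its last matrix is diagonal, so $\omega=0$. Finally, \eqref{eq:omega} gives $\omega_{jN+l}\leq\omega_{jN}+o(1)$ for $0\leq l<N$, and the whole sequence $(\omega_k)$ tends to zero.
\end{proof}

The next two propositions deal with the norm-reducing transformations. The second inequality in~\eqref{eq:shear} is due to Eberlein~\cite{Eberlein62}. The first one takes the place of the estimates from~\cite{Hari82}.

\begin{Proposition}\label{prop:shear}
The transformation $X'=S^{-1}XS$ from Subsection~\ref{sec:Sk} is well defined, and $\Delta=\|X\|^2-\|X'\|^2$ satisfies
\begin{equation}\label{eq:shear}
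\|X'-X\|^2\leq3\Delta, \qquad |c|^2\leq3\|X\|^2\Delta.
\end{equation}
\end{Proposition}

\begin{proof}
Put $\kappa=-\imath e^{\imath\beta}$ and $K=\kappa e_re_s^T+\bar\kappa e_se_r^T$, so that~\eqref{eq:S} reads $S=e^{\psi K}$. We first express $g$ and $G$ through $Y=XK-KX$. We have
$$y_{rr}=-y_{ss}=\imath t, \qquad y_{rs}=\kappa d, \qquad y_{sr}=-\bar\kappa d,$$
and the squared moduli of the other entries of $Y$ add up to $v$. Moreover, $c=\xi/2+d\bar{x}_{sr}-\bar{d}x_{rs}$, so~\eqref{eq:gG} gives $g=-\im(e^{-\imath\beta}c)$. Hence,
\begin{equation}\label{eq:Y}
|g|=|c|, \qquad \|Y\|^2=G, \qquad \tr(X^*Y)=-\tr\big(C(X)K\big)=-2g.
\end{equation}
If $G=0$, then $Y=0$, $c=0$, and $X'=X$. Assume that $G>0$, and put $\tau=g/G$.

The matrix $K$ is Hermitian, with eigenvalues $\theta_a\in\{-1,0,1\}$. In an orthonormal eigenbasis of $K$, the $(a,b)$ entries of $Y$ and $X'$ are the $(a,b)$ entry of $X$ multiplied by $j$ and by $e^{j\psi}$, respectively, where $j=\theta_b-\theta_a\in\{0,\pm1,\pm2\}$. Let $\rho_j$ be the sum of the squared moduli of the entries of $X$ that belong to $j$ in this basis. By~\eqref{eq:Y},
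$$\sum_j j^2\rho_j=G, \qquad \sum_j j\rho_j=-2\tau G.$$
In particular, $G\leq4\|X\|^2$ and $|\tau|\leq\frac12$, so $\psi$ is well defined.

Since $\sum_j(j+2\tau j^2)\rho_j=0$, we can write
$$\Delta=\sum_j\big(1-e^{2j\psi}\big)\rho_j=\sum_j f_j\rho_j, \qquad f_j=1-e^{2j\psi}+\frac{2\tau(j+2\tau j^2)}{(1-\tau^2)^2}.$$
Substituting $e^{2\psi}=(1+\tau)/(1-\tau)$ gives
$$f_0=0, \qquad f_{\pm1}=\frac{2\tau^2(1\pm\tau+\tau^2)}{(1-\tau^2)^2}, \qquad f_{\pm2}=\frac{4\tau^2(2\mp\tau)}{(1-\tau^2)^2}.$$
Thus $f_j\geq\frac32j^2\tau^2$ for every $j$, and $4\tau^2G\leq3\Delta$.

Both inequalities follow from this. First, $|c|^2=\tau^2G^2\leq4\tau^2G\|X\|^2$. Second, by the convexity of the exponential function,
$$|e^{j\psi}-1|\leq\frac{|j|}{2}\big(e^{2|\psi|}-1\big)=\frac{|j\tau|}{1-|\tau|}\leq2|j\tau|,$$
so $\|X'-X\|^2=\sum_j(e^{j\psi}-1)^2\rho_j\leq4\tau^2G$.
\end{proof}

\begin{Proposition}\label{prop:small}
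The iterates~\eqref{eq:process} satisfy $\|\bA^{(k)}\|\leq\|\bA\|$,
$$\bA^{(k+1)}-\widetilde{\bA}^{(k)}\to0, \quad\text{and}\quad \off_{p(k)q(k)}\big(C(\widetilde{\bA}^{(k)})\big)\to0.$$
\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:shear}, no transformation increases the norm. Hence, $\Delta_k=\|\bA^{(k)}\|^2-\|\bA^{(k+1)}\|^2$ tends to zero, and each transformation in~\eqref{eq:inner} lowers the squared norm by at most $\Delta_k$. It follows from~\eqref{eq:shear} that
$$\|X_l-\widetilde{\bA}^{(k)}\|\leq L\sqrt{3\Delta_k} \quad (l\leq L_k), \qquad |C(X_l)_{r_ls_l}|\leq\|\bA\|\sqrt{3\Delta_k} \quad (l<L_k).$$
Taking $l=L_k$ gives the first limit. Since $C$ is uniformly continuous on bounded sets, the two bounds also give $\max_l|C(\widetilde{\bA}^{(k)})_{r_ls_l}|\to0$. The pairs $(r_l,s_l)$ cover the strict upper triangle of the pivot submatrix, and $C(\widetilde{\bA}^{(k)})$ is Hermitian, so the second limit follows.
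\end{proof}

We can now prove the main result.

\begin{Theorem}\label{tm:main}
Let $\bA\in\C^{n\times n}$ have the partition $\pi=(n_1,\ldots,n_m)$. Let $(\bA^{(k)},k\geq0)$ be generated by the block Eberlein method of Section~\ref{sec:method}, with UBC transformations $\bR_k$ and an ordering $\calo\in\calB_{sg}^{(m)}$. Then the following assertions hold.
\begin{itemize}
\item[(i)] $\off(\bB^{(k)})\to0$.
\item[(ii)] $C(\bA^{(k)})\to0$.
\item[(iii)] There are permutation matrices $\bP_k$, block diagonal with respect to $\pi$, such that
$$\bP_k^T\bB^{(k)}\bP_k\to\diag(\mu_1,\ldots,\mu_n),$$
where $\mu_1,\ldots,\mu_n$ are the real parts of the eigenvalues of $\bA$, counted with multiplicity.
\item[(iv)] For any such $\bP_k$, if $\mu_i\neq\mu_j$, then the entries $(i,j)$ and $(j,i)$ of $\bP_k^T\bA^{(k)}\bP_k$ tend to zero.
\item[(v)] One can take $\bP_k=I$ for all $k$ if and only if $\bB^{(k+1)}-\bB^{(k)}\to0$. This is the case whenever each step is of type \textup{(J)} or of type \textup{(O)}.
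\end{itemize}
\end{Theorem}

\begin{proof}
Taking the Hermitian part and applying $C$ are uniformly continuous on bounded sets, and both commute with unitary similarities. Therefore, Proposition~\ref{prop:small} gives
\begin{equation}\label{eq:BC}
\bB^{(k+1)}=\bR_k^*\bB^{(k)}\bR_k+o(1), \qquad C(\bA^{(k+1)})=\bR_k^*C(\bA^{(k)})\bR_k+o(1).
\end{equation}

\begin{itemize}
\item[(i)] By~\eqref{eq:BC} and~\eqref{eq:R}, Theorem~\ref{tm:Jacobi} applies to $\bH^{(k)}=\bB^{(k)}$.

\item[(ii)] By~\eqref{eq:BC} and Proposition~\ref{prop:small}, it also applies to $\bH^{(k)}=C(\bA^{(k)})$. Thus, the off-diagonal entries of $C(\bA^{(k)})$ tend to zero. From $(\bA^{(k)})^*=2\bB^{(k)}-\bA^{(k)}$ we get $C(\bA^{(k)})=2(\bA^{(k)}\bB^{(k)}-\bB^{(k)}\bA^{(k)})$, and then (i) yields
\begin{equation}\label{eq:cij}
C(\bA^{(k)})_{ij}=2\big(b_{jj}^{(k)}-b_{ii}^{(k)}\big)a_{ij}^{(k)}+o(1), \quad 1\leq i,j\leq n.
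\end{equation}
The case $i=j$ shows that the diagonal entries tend to zero as well.

\item[(iii)] A bounded sequence converges if it has finitely many limit points and its consecutive differences tend to zero. Indeed, it eventually stays in small neighborhoods of these points and cannot jump between them. We verify the two conditions.

By (i) and (ii), every limit point of $(\bA^{(k)})$ is normal and has a diagonal Hermitian part. It also has the characteristic polynomial of $\bA$. The eigenvalues of the Hermitian part of a normal matrix are the real parts of its eigenvalues. Hence, every limit point of $(\bB^{(k)})$ is a diagonal matrix carrying the real parts of the eigenvalues of $\bA$ in some order. There are finitely many such matrices. Let $\bP_k$ sort the diagonal of $\bB^{(k)}$ in nondecreasing order inside each block. The limit points of $(\bP_k^T\bB^{(k)}\bP_k)$ lie in the same finite set.

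Every subsequence of the indices has a further subsequence along which $\bP_k$ and $\bP_{k+1}$ are constant and
\begin{equation}\label{eq:sub}
\bB^{(k)}\to\bD, \qquad \bB^{(k+1)}\to\bD', \qquad \bR_k\to\bR.
\end{equation}
By~\eqref{eq:BC}, $\bD\bR=\bR\bD'$. Since $\bD$ and $\bD'$ are diagonal, the diagonal blocks satisfy
$$D_{ii}R_{ii}=R_{ii}D'_{ii}, \quad 1\leq i\leq m.$$
Each $R_{ii}$ is nonsingular, so $D_{ii}$ and $D'_{ii}$ have the same diagonal entries up to order. After sorting they coincide. Consequently,
$$\bP_{k+1}^T\bB^{(k+1)}\bP_{k+1}-\bP_k^T\bB^{(k)}\bP_k\to0$$
along the whole sequence, which proves (iii).

\item[(iv)] By (ii) and~\eqref{eq:cij}, $\max_{i,j}|(b_{jj}^{(k)}-b_{ii}^{(k)})a_{ij}^{(k)}|\to0$. This maximum does not change under a permutation similarity, so the assertion follows from (iii).

\item[(v)] The condition is clearly necessary. It is sufficient because $(\bB^{(k)})$ is bounded and has finitely many limit points. For the last claim, it is enough to show that $\bD=\bD'$ in~\eqref{eq:sub} when all steps of the subsequence have the same type. Note that $\widetilde{\bB}^{(k)}\to\bD'$ by~\eqref{eq:BC}.

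For type (O), we may assume that the common sorting permutation is constant. It then sorts both $D_{ii}$ and $D'_{ii}$, which have the same entries. Thus $\bD=\bD'$.

For type (J), put $\varepsilon=\off(\bB^{(k)})$. Every matrix $H$ of the inner Jacobi iteration has the eigenvalues of $\widehat{\bB}_{pq}^{(k)}$ and satisfies $\off(H)\leq\varepsilon$. Since $\|(H-h_{ii}I)e_i\|\leq\varepsilon$, each $h_{ii}$ is within $\varepsilon$ of one of these eigenvalues $\lambda$. A rotation that annihilates $h_{rs}$ moves a diagonal entry by at most $|h_{rs}\tan\varphi|\leq\varepsilon$. Each diagonal entry therefore stays in one connected component of $\bigcup_\lambda[\lambda-2\varepsilon,\lambda+2\varepsilon]$. Its initial and final values differ by at most $4n\varepsilon$, and (i) gives $\bD=\bD'$. \qedhere
\end{itemize}
\end{proof}

With $\bP_k=I$, parts (i)--(iv) are the four limits asserted in~\cite[Theorem~4.4]{BePe25}. In particular, all four hold in the following situations.
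\begin{itemize}
\item The pivot submatrices are diagonalized by the Jacobi method with $|\varphi|\leq\pi/4$. Whenever a permutation is applied to meet the UBC bound, it is chosen so that the step is order-preserving.
\item Any inner eigensolver is used, and the columns of each UBC transformation are arranged as in (O).
\item All blocks are $1\times1$, and the UBC transformations are arbitrary. This includes the element-wise result~\cite[Theorem~4.4]{BePe24}.
\end{itemize}

\section{Examples}\label{sec:examples}

In both examples $m=2$, so the only pivot pair is $(1,2)$. The iterates are normal, so $\bS_k=I$ by~\eqref{eq:Y}.

First, the matrices $\bP_k$ cannot be omitted for arbitrary UBC transformations. Take the partition $(2,1)$ and
$$\bA=\begin{bmatrix}1&0&0\\0&2&0\\0&0&3\end{bmatrix}, \qquad \bR_k=\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix}, \quad k\geq0.$$
Condition~\eqref{eq:R} holds, and so does the UBC bound with $\gamma=1$. However, $\bB^{(k)}$ alternates between $\diag(1,2,3)$ and $\diag(2,1,3)$. Thus, part (iii) of~\cite[Theorem~4.4]{BePe25} presupposes some rule for the order inside the blocks.

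Second, convergence to a normal matrix in part (ii) of that theorem has to be understood as the limit $C(\bA^{(k)})\to0$ displayed there. Take the partition $(1,1)$ and
$$\bA=\begin{bmatrix}\imath&0\\0&-\imath\end{bmatrix}, \qquad \bR_k=\frac{1}{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix}, \quad k\geq0.$$
Here $\bB^{(k)}=0$, so every step is admissible and of type (O). Since $\bA^{(k+2)}=-\bA^{(k)}$, the iterates themselves do not converge.

\section{Conclusion}\label{sec:conclusion}

We gave a self-contained convergence proof for the block Eberlein method with UBC transformations and generalized serial pivot strategies. The strategy enters only through one finite statement: if the pivot submatrices are diagonal before and after each step for sufficiently many sweeps, then the matrix is diagonal. Unlike the theory of Jacobi operators, the argument gives no explicit contraction constant, but the theorem does not require one. The Hermitian parts converge up to reordering inside the blocks, and they converge without reordering when the steps are of type (J) or (O).

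\end{document}
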